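# Short proofs of two theorems on local minima of quadratic forms on convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Seeger and Torki showed that a tight critical vector of a quadratic form on the unit vectors of a polyhedral cone is a local minimum, with an explicit radius, provided it minimizes the form on the unit sphere of the span of its face. We derive this theorem from one difference of squares. The shorter argument gives a larger radius, which is the best possible in terms of the same three constants. We also prove directly their theorem that, on an infra-dual cone, local minima with nested faces have the same value.

**Keywords** Convex cones · Quadratic forms · Cone-constrained eigenvectors · Strict complementarity

**Mathematics Subject Classifications** 15A18 · 90C20

## 1 Introduction

### 1.1 The problem and the purpose of this note

Let $A$ be a real symmetric $n\times n$ matrix and let $K\neq\{0\}$ be a closed convex cone in $\mathbb R^n$. We write

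$$\mathbb S_n\equiv\text{unit sphere of }\mathbb R^n,\qquad K^+\equiv\{y:\langle y,u\rangle\ge0\ \ \forall u\in K\},$$

and consider the problem

$$\text{minimize }\langle u,Au\rangle\quad\text{subject to } u\in K\cap\mathbb S_n. \tag{1}$$

A vector $x\in K\cap\mathbb S_n$ is *critical* if $Ax-\langle x,Ax\rangle x\in K^+$.

The facial analysis of (1) by Seeger and Torki [6] culminates in two theorems. We prove both at full strength, without using any result of [6].

- Their Theorem 5 is a sufficient condition for local minimality on a polyhedral cone, with an explicit radius. It is our main target and is contained in Theorem 2 below.
- Their Theorem 4 compares local solutions on nested faces of a cone with $K\subset K^+$. It is contained in Theorem 1 below.

The qualitative part of the first result also follows from a classical criterion of Majthay [5] and Contesse [3]: a stationary point of a quadratic function on a polyhedron is a local minimum if and only if the Hessian is copositive on the critical cone. See [2], [4, Proposition 5], and the refinements in [1]. That criterion states no radius, and we do not use it. The only earlier proof of the quantitative statement known to us is the one in [6].

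The proof in [6] expands the form around the candidate $x$. It then splits the linear and quadratic terms into blocks, cancels some of them by means of the spherical constraint, and estimates the rest separately. We instead compare the value at $u$ with the value at the projection of $u$ onto the span of the face. The difference is a single inner product, and one application of the Cauchy–Schwarz inequality finishes the proof.

### 1.2 Faces and necessary conditions

A *face* of $K$ is a convex cone $F\subset K$ such that $u,v\in K$ and $u+v\in F$ imply $u,v\in F$. Each $x\in K\cap\mathbb S_n$ lies in the relative interior $\operatorname{ri}(F)$ of exactly one face $F$, its *associated face*. To $x$ we attach

$$\lambda=\langle x,Ax\rangle,\qquad B=A-\lambda I,\qquad L=\operatorname{span}F,\qquad P=\text{orthogonal projection onto }L.$$

Primed letters refer in the same way to a second vector $x'$. We shall use the description

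$$L=\{h\in\mathbb R^n:\ x+th\in K\text{ for all real }t\text{ near }0\}. \tag{2}$$

The inclusion $\subset$ holds because $x\in\operatorname{ri}(F)$. Conversely, if $x\pm th\in K$ with $t\ne0$, then these two vectors have sum $2x\in F$. Hence both lie in $F$, and $h\in L$.

The next lemma gathers the necessary conditions of [6, Theorems 1 and 2]. It is needed only in Sect. 2.

**Lemma 1** *Let $x$ be a local solution to (1). Then*

*(a) $x$ is critical, and $\langle h,Bh\rangle\ge0$ for every $h\in\mathbb R_+(K-x)$ orthogonal to $Bx$;*

*(b) $Bx$ is orthogonal to $L$, and $B$ is positive semidefinite on $L$.*

*Proof* By homogeneity, $\langle u,Bu\rangle\ge0$ for all $u\in K$ near $x$. Since $\langle x,Bx\rangle=0$, every $h\in\mathbb R_+(K-x)$ satisfies

$$0\le\langle x+th,B(x+th)\rangle=2t\langle Bx,h\rangle+t^2\langle h,Bh\rangle\qquad\text{for small }t>0.$$

Thus $\langle Bx,h\rangle\ge0$, and $\langle h,Bh\rangle\ge0$ whenever $\langle Bx,h\rangle=0$. The cone $\mathbb R_+(K-x)$ contains $K$, which gives (a). By (2) it also contains $L=-L$, which gives (b). □

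## 2 Nested faces of an infra-dual cone

The cone $K$ is *infra-dual* if $K\subset K^+$. Polyhedrality is not assumed in the following theorem.

**Theorem 1** *Let $K$ be infra-dual. Let $x'$ be a local solution to (1) with associated face $F'$, and let $x\neq x'$ be a critical vector lying in $F'$. Then*

*(a) $\langle x,Ax\rangle=\langle x',Ax'\rangle$;*

*(b) $x$ and $x'$ are linearly independent eigenvectors of $P'AP'$ for this common value.*

*In particular, (a) and (b) hold for any two distinct local solutions whose associated faces satisfy $F\subset F'$.*

*Proof* By (2), $x'-tx\in K$ for some $t>0$. Pairing this vector with $x\in K^+$ gives $\langle x,x'\rangle\ge t>0$. In particular, the distinct unit vectors $x,x'$ are linearly independent.

As $x\in L'$, Lemma 1(b) applied to $x'$ gives $\lambda\ge\lambda'$ and $\langle x,Ax'\rangle=\lambda'\langle x,x'\rangle$. Since $x$ is critical,

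$$0\le\langle Ax-\lambda x,x'\rangle=(\lambda'-\lambda)\langle x,x'\rangle .$$

Hence $\lambda=\lambda'$. The quadratic form of the positive semidefinite matrix $P'B'P'$ now vanishes at $x$ and at $x'$, so both vectors lie in its kernel. This is (b). The last assertion follows from Lemma 1(a). □

The idea of pairing the two vectors comes from [6, Lemma 2]. Applying it directly to $A$ makes it unnecessary to pass through the cone-constrained spectrum of a projected matrix, as is done in [6, Proposition 11]. The counting bounds of [6, Proposition 12 and Corollary 6] follow as they do there.

**Corollary 1** *If $K$ is polyhedral and infra-dual, then the number of local minimal values of (1) is at most the largest size of a family of non-zero faces none of which contains another. If, in addition, $K$ is generated by $p$ linearly independent vectors, then this number is at most $\binom{p}{\lfloor p/2\rfloor}$.*

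*Proof* Choose one local solution for each value. By Theorem 1, their faces are pairwise incomparable. In the second case the faces correspond to the subsets of the generators. Sperner's theorem [7] says that a family of pairwise incomparable subsets of a $p$-element set has at most $\binom{p}{\lfloor p/2\rfloor}$ members. □

## 3 Tightness and the radius of local minimality

Let $x\in K\cap\mathbb S_n$ have associated face $F\neq K$. Put $M=L^\perp$ and $\Delta=M\cap K^+$. The three constants introduced in [6] are

$$\gamma=\min_{v\in M\cap\Delta^+\cap\mathbb S_n}\langle Bx,v\rangle,\qquad \alpha=\max_{h\in L\cap\mathbb S_n}\|Bh\|,\qquad \beta=\max_{h\in M\cap\mathbb S_n}\|Bh\|.$$

As observed in [6],

$$u-Pu\in M\cap\Delta^+\qquad\forall u\in K, \tag{3}$$

because $\langle w,u-Pu\rangle=\langle w,u\rangle\ge0$ for $w\in\Delta$.

The set defining $\gamma$ is therefore non-empty. Indeed, $K\cap L=F$ by (2) and the definition of a face, so the vector in (3) is non-zero for $u\in K\setminus F$. Writing $\gamma=\langle Bx,v\rangle=\langle x,Bv\rangle$ at a minimizing $v$ shows that $\gamma\le\min\{\alpha,\beta\}$.

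**Theorem 2** *Let $K$ be polyhedral and let $x\in K\cap\mathbb S_n$ have associated face $F\neq K$. Assume that*

*(i) $Bx\in\operatorname{ri}(\Delta)$ (tightness);*

*(ii) $\langle x,Ax\rangle$ is the minimum of $\langle h,Ah\rangle$ over $L\cap\mathbb S_n$.*

*Then $\gamma>0$. Moreover, with*

$$\kappa=\sqrt{\beta^2+3\min\{\alpha,\beta\}^2},\qquad R=2\gamma/\kappa,$$

*one has $\langle u,Au\rangle\ge\langle x,Ax\rangle\|u\|^2$ for all $u\in K$ with $\|u-x\|\le R$. In particular, $x$ is a local solution to (1).*

*Proof* Write $K=\{u:\langle a_i,u\rangle\ge0,\ 1\le i\le m\}$. By (2), $L$ is the orthogonal complement of the set of those $a_i$ with $\langle a_i,x\rangle=0$. These $a_i$ therefore span $M$ and lie in $\Delta$. So (i) provides an $\varepsilon>0$ such that $Bx-\varepsilon v\in\Delta$ for every unit vector $v\in M$. If also $v\in\Delta^+$, then $\langle Bx-\varepsilon v,v\rangle\ge0$. Hence $\gamma\ge\varepsilon>0$.

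Now let $u\in K$, and set $v=u-Pu$ and $z=Bv+PBv$. By (ii) and the symmetry of $B$ and $P$,

$$\langle u,Bu\rangle\ \ge\ \langle u,Bu\rangle-\langle Pu,BPu\rangle=\langle B(u-Pu),u+Pu\rangle=\langle z,u\rangle. \tag{4}$$

From $Px=x$ and (3) we get $\langle z,x\rangle=2\langle Bx,v\rangle\ge2\gamma\|v\|$. Also,

$$\|z\|^2=\|Bv\|^2+3\|PBv\|^2\le\kappa^2\|v\|^2,$$

since $\|PBv\|\le\|Bv\|\le\beta\|v\|$ and $\|PB\|=\|BP\|=\alpha$. Thus

$$\langle u,Bu\rangle\ \ge\ \langle z,x\rangle+\langle z,u-x\rangle\ \ge\ \bigl(2\gamma-\kappa\|u-x\|\bigr)\|v\|,$$

and the right-hand side is non-negative when $\|u-x\|\le R$. □

Under the same hypotheses, [6, Theorem 5] asserts that $\gamma>0$ and that $\langle x,Ax\rangle\le\langle u,Au\rangle$ for all $u\in K\cap\mathbb S_n$ with

$$\|u-x\|\le r=\frac{2\gamma}{\sqrt{4\alpha^2+\beta^2}}.$$

Since $\alpha\ge\gamma>0$, we have $r<R$. So Theorem 2 contains that result.

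*Remark 1* Polyhedrality serves only to show that $\Delta$ spans $M$. This standard fact is [6, Lemma 3], where it is proved through tangent cones and duality. For a general closed convex cone, the rest of our proof applies unchanged if (i) is replaced by the requirement that $Bx$ be interior to $\Delta$ relative to $M$. This recovers [6, Remark 6].

The proof is now complete, and the remainder of the section concerns the quality of the radius. Note that $R\le1$, because $\gamma\le\min\{\alpha,\beta\}$. Since $u$ need not be a unit vector in Theorem 2, the conclusion can be restated in terms of angles.

**Corollary 2** *Under the hypotheses of Theorem 2, $\langle x,Ax\rangle\le\langle u,Au\rangle$ for every $u\in K\cap\mathbb S_n$ whose angle $\theta$ with $x$ is at most $\arcsin R$.*

*Proof* If $\theta<\pi/2$, apply Theorem 2 to the non-zero vector $(\cos\theta)u$, whose distance from $x$ is $\sin\theta$. If $\theta=\pi/2$, then $R=1$. Apply the previous case to $(u+tx)/\|u+tx\|$ and let $t\downarrow0$. □

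No larger radius or angle can be guaranteed from a knowledge of $\alpha,\beta,\gamma$ alone.

**Proposition 1** *Let $0<\gamma\le\min\{\alpha,\beta\}$. There are $A$, $K$ and $x$ in dimension $n=4$, satisfying the hypotheses of Theorem 2 with these constants, for which neither $R$ in Theorem 2 nor $\arcsin R$ in Corollary 2 can be increased.*

*Proof* Put $\mu=\min\{\alpha,\beta\}$, $\omega=\sqrt{\mu^2-\gamma^2}$ and $c=\sqrt{\beta^2-\mu^2}$. With $e_1,\dots,e_4$ the canonical basis, take

$$K=\{u\in\mathbb R^4:u_4\ge0\},\qquad x=e_1,\qquad A=\begin{bmatrix}0&0&0&\gamma\\0&0&0&\omega\\0&0&\alpha&0\\ \gamma&\omega&0&-c\end{bmatrix}.$$

Then $B=A$, $F=L=e_4^\perp$, $\Delta=\mathbb R_+e_4$ and $Bx=\gamma e_4$. Moreover,

$$\langle u,Au\rangle=\alpha u_3^2+u_4\langle g,u\rangle,\qquad g=(2\gamma,2\omega,0,-c),\qquad\|g\|=\kappa.$$

Hence (i) and (ii) hold. The norms of $A$ on $L$ and on $M$ are $\max\{\alpha,\mu\}=\alpha$ and $\sqrt{\mu^2+c^2}=\beta$, so the three constants are the prescribed ones.

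For $\delta>0$, let

$$u^\delta=x-(2\gamma/\kappa^2+\delta)\,g+\delta e_4.$$

Its third coordinate is zero, its fourth is positive, and $\langle g,u^\delta\rangle=-\delta(\kappa^2+c)<0$. So $u^\delta\in K$ and $\langle u^\delta,Au^\delta\rangle<0$, while $\|u^\delta-x\|\to R$ as $\delta\downarrow0$. This settles the claim about the radius.

If $R<1$, then for small $\delta$ the angle between $u^\delta$ and $x$ is at most $\arcsin\|u^\delta-x\|$, which tends to $\arcsin R$. If $R=1$, then $\beta=\mu=\gamma$ and $c=\omega=0$. The form is then negative at $e_4-\delta e_1\in K$, whose angle with $x$ tends to $\pi/2$. □

*Example 1* The angle can be exact for the Pareto cone as well. Let

$$K=\mathbb R^2_+,\qquad x=e_1,\qquad \langle u,Au\rangle=u_2(2u_1-cu_2),\qquad c\ge0.$$

Then $\alpha=\gamma=1$ and $\beta^2=1+c^2$, so $r=2/\sqrt{5+c^2}$ and $R=2/\sqrt{4+c^2}$. For $\theta\in[0,\pi/2]$, the form is non-negative at $(\cos\theta,\sin\theta)$ exactly when $\sin\theta\le R$.
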